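# POSTERIOR LIMITS FOR THE DECAY PARAMETER OF A LÉVY DRIVEN MARKOV HAZARD PRIOR

Claude

*Autonomous unpublished manuscript*

*Abstract:* A Lévy driven Markov prior models a hazard rate as a sum of shocks which decay at an exponential rate $a$. We determine what the posterior distribution of $a$ estimates when the data are right censored, follow-up is bounded, and the true hazard $x_0$ is positive and continuously differentiable. Every $a\ge a_*=\max(-x_0'/x_0)$ can reproduce $x_0$, so $a$ is not identified. Nevertheless, for compound Poisson shocks with exponential sizes, and a positive prior density for $a$ with an exponential moment, the posterior converges to the point $\max(a_*,0)$. If $a_*>0$ and the maximum is unique, interior and nondegenerate, the posterior concentrates at $a_*-c(\log n/n)^{4/15}$, with an explicit $c>0$. For a unique maximum at an end point, with nonzero slope, the exponent is $1/6$. In both cases the posterior leaves the identified set, and equal-tailed credible intervals eventually miss every value of $a$ compatible with the truth.

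*Key words and phrases:* Bayes nonparametrics, hazard rate, Lévy driven Markov process, marginal likelihood, partial identification, shot noise.

## 1. Introduction

In this paper we study the parameter which governs dependence in a Markov prior for a hazard rate. Hazards built from Lévy processes go back to Dykstra and Laud (1981) and Lo and Weng (1989). Nieto-Barajas and Walker (2004) proposed $x(t)=\int_0^t e^{-a(t-s)}\,\mathrm dL(s)$, where $L$ has finitely many jumps on bounded intervals. They interpret $e^{-a}$ as a correlation and, in an analysis of gastric cancer data, give $a$ a gamma prior and report its posterior estimate. Their consistency theorem assumes that the true hazard $x_0$ has the same form, for some $a_0$ and some nondecreasing function in place of $L$.

It is natural to ask what such an estimate of $a$ is estimating. The representation holds for $a_0$ exactly when $x_0(t)e^{a_0t}$ is nondecreasing, that is, when
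$$a_0\ge a_*=\max_t\rho(t),\qquad \rho=-x_0'/x_0 .$$
Thus the sampling distribution identifies only a half-line. In regular partially identified models the posterior remains spread over the identified set, in a way determined by the prior (Poirier (1998), Moon and Schorfheide (2012)). We show that the present model behaves quite differently.

The closest earlier work is De Blasi, Peccati and Prünster (2009). They keep the kernel parameter fixed and prove weak consistency when the local decay rate $\rho$ stays below a threshold set by that parameter. Del Sole, Lijoi and Prünster (2026) give a version for competing risks. Contraction rates for monotone mixtures appear in Salomond (2014) and Donnet, Rivoirard, Rousseau and Scricciolo (2017). Reiß and Schmidt-Hieber (2020) treat compound Poisson priors for a support boundary, and show that step function priors can lose coverage for a functional of a smooth truth. For hyperparameters, Petrone, Rousseau and Scricciolo (2014) study the limit of the marginal likelihood maximiser in parametric models, and Rousseau and Szabó (2017) locate it in nonparametric models through the order of the associated contraction rate. We know of no result on the posterior of $a$ itself.

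Our results hold on a bounded follow-up interval, for a positive and continuously differentiable $x_0$, under the conditions on the prior in Section 2.

* The posterior of $a$ converges to $\max(a_*,0)$ (Theorem 5).
* Suppose $a_*>0$ is attained only at $t_*$, and $a_*-\rho(t)\sim\kappa|t-t_*|^r$ with $0<r<3$. Then the posterior law of $(n/\log n)^{2r/(3r+9)}(a_*-a)$ converges to a point mass at an explicit positive constant (Theorem 7). The posterior probability of the identified set therefore tends to zero.
* Suppose $x_0'>0$, the prior has the constant hazard specification of Nieto-Barajas and Walker (2004), and $a$ has a gamma prior. Then $a\log n$ has an explicit positive posterior limit (Theorem 9).

The reason is that a path of the prior can follow a smooth hazard only as a sawtooth. A larger $a$ needs more teeth, and each tooth costs a factor of about $n^{-2/3}$. The saving from lowering $a$ is linear, whereas the lack of fit below $a_*$ starts at a higher order. The first-order balance between fit and number of steps is familiar from quantization (Panter and Dite (1951)) and from the stochastic complexity of histograms (Hall and Hannan (1988)). It does not suffice for Theorem 7, which depends on differences of log marginal likelihoods that are smaller than the leading term by a power of $n$. We obtain these by factorising the marginal likelihood, with a polylogarithmic error in its logarithm, and differentiating each factor.

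Section 2 sets out the model and Section 3 proves the factorisation. Section 4 evaluates the factors. The limit of the posterior is found in Section 5, and its exact location in Section 6. Examples and a discussion follow in Sections 7 and 8.

As for notation, $\mathrm{Ga}(p,q)$ is the gamma law with mean $p/q$, and $z_+=\max(z,0)$. The letters $c$ and $C$ denote positive constants, free of $n$ and the data, which may change from line to line. We put
$$\epsilon=(\log n/n)^{1/3},\qquad \eta=n^{-2},$$
so that $n\epsilon^2=\epsilon^{-1}\log n$. Limits of posterior probabilities are in probability under the true law.

## 2. Background and Model

The failure times $T_1,\ldots,T_n$ are independent with hazard $x_0$. They are right censored by i.i.d. times independent of them, and follow-up ends at $\tau<\infty$. Let $N(S)$ count the observed failures in $S$, let $Y(t)$ be the number at risk, and put $y=\mathrm EY/n$. Then $f=x_0y$ is the subdensity of an observed failure. We assume throughout:

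**(A)** On $[0,\tau]$, $x_0$ is positive and continuously differentiable, and $y$ is positive and continuous.

Given $a$, the prior is
$$x(t)=L\{0\}e^{-at}+\int_{(0,t]}e^{-a(t-s)}\,\mathrm dL(s).$$
Here $L\{0\}\sim\mathrm{Ga}(p,q)$ and, independently, the times $s$ and sizes $z$ of the other jumps form a Poisson process with intensity $\alpha_a(s)\exp\{-z\beta_a(s)\}\,\mathrm ds\,\mathrm dz$. We also assume throughout:

**(B)** The functions $\alpha$, $\beta$ and $\partial_a\alpha$ are continuous in $(a,s)\in(0,\infty)\times[0,\tau]$, with $0<\alpha_a\le C(1+a)$ and $\beta_a\ge c$. The prior density $\pi$ of $a$ is positive and continuous on $(0,\infty)$, and $\int e^{ca}\pi(a)\,\mathrm da<\infty$ for some $c>0$.

The *constant hazard specification* is $\alpha_a=apq$, $\beta_a=q$. Together with a gamma density $\pi$ it satisfies (B), and this is the prior used for the gastric cancer data.

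Let $\mathrm d\Lambda=x_0Y\,\mathrm dt$, $M=N-\Lambda$ and $h=\log(x/x_0)$. An interval $I$ contributes
$$\ell_I=\int_Ih\,\mathrm dM-\int_I(e^h-1-h)\,\mathrm d\Lambda \tag{1}$$
to the log likelihood ratio. The posterior density of $a$ is proportional to $\pi(a)m(a)$, where $m(a)$ is the prior expectation of $\exp(\ell_{[0,\tau]})$ given $a$.

It is convenient to work with
$$u(t)=x(t)e^{at},\qquad U_a(t)=x_0(t)e^{at},$$
so that $h=\log(u/U_a)$ and $(\log U_a)'=a-\rho$. The path $u$ is a step function with jump times $\theta_1<\cdots<\theta_K$ and levels $v_0<\cdots<v_K$. Put $\gamma_a(s)=\alpha_a(s)e^{-as}$, and give these paths, for each $K\ge0$, the measure
$$\mu(\mathrm du)=\prod_{j=1}^K\gamma_a(\theta_j)\,\mathrm d\theta_j\prod_{j=0}^K\mathrm dv_j . \tag{2}$$
The prior density of $u$ with respect to $\mu$ is
$$\mathrm{Ga}(v_0|p,q)\exp\Big\{-\int_0^\tau\frac{\alpha_a}{\beta_a}\,\mathrm ds-\sum_{j=1}^K\beta_a(\theta_j)e^{-a\theta_j}(v_j-v_{j-1})\Big\}. \tag{3}$$

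Our answers are expressed through
$$\Psi_J(a)=\frac12\int_Jf^{1/3}(a-\rho)^{2/3}\,\mathrm dt,\qquad \Psi=\Psi_{(0,\tau)},$$
where $\Psi_J(a)$ is defined when $a\ge\rho$ on $J$.

## 3. Factorisation of the Marginal Likelihood

In this section and the next, $a$ lies in a bounded interval $(0,\bar a]$ and, unless we say otherwise,
$$\gamma_a\ge(\log n)^{-3},\qquad \beta_a\le C. \tag{4}$$
For large $n$ this holds on any compact subset of $(0,\infty)$. Under the constant hazard specification it holds on $[(\log n)^{-2},\bar a]$. All estimates are uniform in such $a$.

A *block* is a nonrandom interval $J=(t',t'')\subset(0,\tau)$ of length $l$, together with a *scale* $b\in(0,1]$, such that
$$k=lb^{2/3}/\epsilon\ge1 .$$
Blocks may depend on $n$. The *core* of $J$ is $I=[t'+\eta,t''-\eta]$. Write $U_a(I)=[v^-,v^+]$. A *level set* for $J$ is an open interval $V$ which contains $(v^--n^{-3},v^++n^{-3})$ and lies in a fixed compact subset of $(0,\infty)$. Let $\mu_J$ be the measure (2) for paths on $I$ with all levels in $V$, and define
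$$m_J(a)=\int e^{\ell_I(u)}\mu_J(\mathrm du).$$
Since both times and levels are ordered,
$$\mu_J(K=j)\le C^{j+1}/(j!)^2 . \tag{5}$$

All the randomness in the data is handled by the following lemma.

**Lemma 1.** *For any family of $O(\log n)$ blocks there are events $\Omega_n$, with probability tending to one, on which the following hold.*

(i) $\sup_t|Y(t)/n-y(t)|\le n^{-1/3}$.

(ii) $|M(S)|\le C[\{\Lambda(S)\log n\}^{1/2}+\log n]$ *for all intervals $S\subset[0,\tau]$.*

(iii) *No failure is observed within $2\eta$ of an end point of a block.*

(iv) *For every block and every $C_0$, if $\psi$ is right continuous on $I$, $|\psi|\le C_0bl$, and $\psi(t)+C_0bt$ is nondecreasing, then*
$$\Big|\int_I\psi\,\mathrm dM\Big|\le(\log n)^{-1/2}\,n\int_I\psi^2\,\mathrm dt+(C_0+1)k(\log n)^{5/6}.$$

**Proof.** Part (i) follows from the Dvoretzky–Kiefer–Wolfowitz inequality. Part (iii) holds because the expected number of such failures is $O(n\eta\log n)$.

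A martingale started at zero, with jumps bounded by one and predictable variation at most $v$, exceeds $z$ at some time with probability at most $\exp[-z^2/\{2(v+z)\}]$ (van de Geer (1995), Lemma 2.1). Hence, for a fixed interval $S$, the oscillation of $M$ satisfies
$$\mathrm P(\operatorname{osc}_SM>z)\le2\exp\{-cz^2/(n|S|+z)\}. \tag{6}$$
A union bound over intervals with end points on a grid of mesh $1/n$, together with (i), gives (ii).

For (iv), write $I=[t_1,t_2]$, $\lambda=n^{2/3}b^{1/3}$ and
$$R(t)=\sup_{s\in I}\{|M(s)-M(t)|-\lambda|s-t|\}.$$
If $R(t)>jn/\lambda$ with $j\ge1$, then for some integer $i\ge0$ the oscillation of $M$ on $\{|s-t|\le(i+1)n/\lambda^2\}$ exceeds $(i+j)n/\lambda$. As $\lambda\le n$, (6) bounds the probability of this by $2e^{-c(i+j)}$. Thus $\mathrm ER(t)^3\le C(n/\lambda)^3$.

Put $\bar R=\int_IR\,\mathrm dt+lR(t_1)+lR(t_2)$. By the inequalities of Minkowski and Markov, $\bar R\le(\log n)^{1/2}ln/\lambda$ except with probability $O\{(\log n)^{-3/2}\}$. We may therefore require this for all the blocks.

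The function $M_\lambda(t)=\inf_{s\in I}\{M(s)+\lambda|s-t|\}$ is $\lambda$-Lipschitz, and $W=M-M_\lambda$ satisfies $0\le W\le R$. Integration by parts gives
$$\int_I\psi\,\mathrm dM=\int_I\psi\,\mathrm dM_\lambda+[\psi W]_{t_1}^{t_2}-\int_{(t_1,t_2]}W(t-)\,\mathrm d\psi(t)\le\lambda\int_I|\psi|\,\mathrm dt+C_0b\bar R .$$
The same argument applies to $-M$. Finally,
$$\lambda\int_I|\psi|\,\mathrm dt\le(\log n)^{-1/2}n\int_I\psi^2\,\mathrm dt+(\log n)^{1/2}\lambda^2l/n,$$
and $\lambda^2l/n=bln/\lambda=k(\log n)^{1/3}$. ∎

From now on we work on $\Omega_n$, with $n$ large. Suppose that $|a-\rho|\le Cb$ on $J$ and that $V$ has length at most $Cbl$. Then (iv) applies to $h$, and (1) gives, uniformly over paths with levels in $V$,
$$\ell_I(u)=-\tfrac12e^{O(l)+o(1)}Q(u)+o(k\log n),\qquad Q(u)=n\int_Ih^2f\,\mathrm dt . \tag{7}$$

**Theorem 2.** *Suppose that some of the blocks partition $(0,\tau)$, apart from their end points, and that their level sets are disjoint and increase from left to right. Then*
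$$\Big|\log m(a)-\sum_J\log m_J(a)\Big|\le C(\log n)^3 .$$
*The upper bound on $m(a)$ holds without (4).*

**Proof.** For the lower bound, take one path on each core and join consecutive paths by a single jump, placed anywhere in the gap between the cores. The result is increasing, and (3) is bounded below on such paths. Each gap contributes a factor of at least $\eta(\log n)^{-3}$. By (iii), the log likelihood ratio off the cores is $O(n\eta\log n)$. Hence $m(a)\ge e^{-C(\log n)^2}\prod_Jm_J(a)$.

For the upper bound, let $u$ be any path, and let $u^J$ be its restriction to $I$, truncated to $[v^-,v^+]$. We first show that
$$\ell_I(u)\le\ell_I(u^J)+C(\log n)^2. \tag{8}$$
Since $v^+e^{-at}\ge x_0(t)$ on $I$, truncation from above lowers $\ell_I$ by at most
$$\int_0^\infty\{N(S_z)-e^z\Lambda(S_z)\}\,\mathrm dz,\qquad S_z=\{t\in I:u(t)>v^+e^z\}.$$
Each nonempty $S_z$ is an interval ending at the right end of $I$. The integrand is at most $n$ and, by (ii), at most $C(1+1/z)\log n$. It is nonpositive for $z>3\log n$, because $N(S_z)>0$ forces $|S_z|\ge\eta$ by (iii). So the integral is at most $C(\log n)^2$.

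Similarly, truncation from below lowers $\ell_I$ by at most
$$\int_0^\infty\{e^{-z}\Lambda(S_z')-N(S_z')\}\,\mathrm dz,\qquad S_z'=\{t\in I:u(t)<v^-e^{-z}\}.$$
This integrand is at most $Cne^{-z}$ and at most $C(1+1/z)\log n$. Thus (8) holds.

If $u^J$ takes the value $v^-$, replace that level by a uniform point of $(v^--n^{-3},v^-)$. If it takes the value $v^+$, replace that level by a uniform point of $(v^+,v^++n^{-3})$. This changes $\ell_I$ by $O(n^{-2})$. Let $F_J(u^J)$ be the average of $e^{\ell_I}$ over the replacements. Off the cores the log likelihood ratio is at most $Cn\eta\log n$, whatever $u$ is. Therefore
$$\exp\{\ell_{[0,\tau]}(u)\}\le e^{C(\log n)^3}\prod_JF_J(u^J). \tag{9}$$

The path $u^J$ is determined by its set $\Theta_J$ of jump times, its set $W_J$ of levels in $(v^-,v^+)$, and its *type*, which records which of $v^-,v^+$ it attains. For each of the four types, the integral of $F_J$ over $\Theta_J$ and $W_J$, with weight $\gamma_a$ for each time, is at most $n^6m_J(a)$.

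The sets $\Theta_J$ are disjoint subsets of the jump times of $u$, and the $W_J$ are disjoint subsets of its levels. Suppose that $j$ times and $j'$ levels $w_1<\cdots<w_{j'}$ are left over. Since $|W_J|\ge|\Theta_J|-1$, we have $j'\le j+C\log n$. The retained levels are bounded away from zero. So, with $p'=\min(p,1)$, the density (3) is at most
$$C(1+w_1^{p'-1})e^{-cw_{j'}},$$
or at most $C$ if $j'=0$.

Now bound $\prod_JF_J(u^J)$ by the sum over all types and all ways of splitting the times and levels of $u$ into retained and left-over sets, subject to these constraints on their sizes. Integrating over an ordered set and summing over its splittings is the same as integrating over the parts separately. The left-over times contribute at most $C^j/j!$, and the left-over levels at most $C^{j'+1}$. The prior expectation of $\prod_JF_J(u^J)$ is therefore at most
$$\prod_J\{4n^6m_J(a)\}\sum_{j\ge0}\frac{C^j}{j!}\sum_{j'\le j+C\log n}C^{j'+1}\le e^{C(\log n)^2}\prod_Jm_J(a).$$
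Combining this with (9) gives the upper bound. ∎

## 4. Regular Blocks

We call a block *regular* at $a$ if $b/C\le a-\rho\le Cb$ on $J$, and we then take $V=U_a(J)$. This is a level set, because $k\ge1$ implies $b\ge cn^{-1/2}$. Let $\langle\cdot\rangle$ denote expectation under $e^{\ell_I}\mu_J/m_J$. Let $D_J(a)$ be the derivative of $-\log m_J$ in $a$ when the weight $\gamma$ in (2) is held fixed. Then
$$\frac{\mathrm d}{\mathrm da}\log m_J(a)=\Big\langle\sum_{j=1}^K\partial_a\log\gamma_a(\theta_j)\Big\rangle-D_J(a). \tag{10}$$

**Lemma 3.** *Let $J$ be regular at $a$, and let the weight in (2) be any function with $(\log n)^{-3}\le\gamma\le C$.*

(a) *Each of $-\log m_J$, $\langle K\rangle$ and $b|D_J|$ is at most $Ck\log n$.*

(b) *Suppose $J$ does not depend on $n$ and $b=1$. Put $\xi=l+\operatorname{osc}_J\log(a-\rho)+\operatorname{osc}_J\log f$. Then each of*
$$\frac{-\log m_J}{n\epsilon^2\Psi_J(a)},\qquad\frac{\epsilon\langle K\rangle}{\Psi_J(a)},\qquad\frac{D_J}{n\epsilon^2\Psi_J'(a)}$$
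*equals $1+O(\xi^{1/2})+o(1)$. The implied constant depends on $J$ only through the constant in the definition of regularity.*

**Proof.** We index each exponential piece of $x$ by the time at which its continuation crosses $x_0$. That is, write $v_j=U_a(\sigma_j)$ and $u(t)=U_a\{\sigma(t)\}$, and put $\psi(t)=\sigma(t)-t$. Then $\sigma$ ranges over the increasing step functions from $I$ to $J$, a set which does not depend on $a$, and
$$h(t)=\int_t^{\sigma(t)}(a-\rho)\,\mathrm ds,\qquad\partial_ah=\psi,\qquad \mathrm dv_j=U_a(\sigma_j)\{a-\rho(\sigma_j)\}\,\mathrm d\sigma_j .$$
By (5) we may differentiate under the integral, which gives
$$D_J=\Big\langle\int_I\psi(e^h-1)\,\mathrm d\Lambda-\int_I\psi\,\mathrm dM-\sum_{j=0}^K\Big\{\sigma_j+\frac1{a-\rho(\sigma_j)}\Big\}\Big\rangle .$$

Let $b_J$ and $f_J$ be the values of $a-\rho$ and $f$ at the midpoint of $J$. Note that $\xi$ is bounded for regular blocks, and that $h=e^{O(\xi)}b_J\psi$. Applying Lemma 1(iv) to $b\psi$, we obtain
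$$D_J=e^{O(\xi)+o(1)}\langle Q\rangle/b_J+b^{-1}\{O(\langle K\rangle+1)+o(k\log n)\}. \tag{11}$$
It remains to estimate $\langle Q\rangle$ and $\langle K\rangle$. Define
$$k_*=l(f_Jb_J^2)^{1/3}/(2\epsilon),$$
which is of the same order as $k$. A step function with $K+1$ steps has $\int_I\psi^2\,\mathrm dt\ge|I|^3/\{12(K+1)^2\}$. Since $nf_Jb_J^2l^3/12=\frac23k_*^3\log n$,
$$Q\ge e^{O(\xi)+o(1)}\,\tfrac23\,k_*^3(K+1)^{-2}\log n . \tag{12}$$

To bound $m_J$ below, cut $I$ into $j=\lceil k_*\rceil$ equal cells. Place the jump times within $l/(j\log n)$ of the cell boundaries, and the $\sigma_i$ within the same distance of the midpoints. For these paths (12) is an equality, with $K+1=j$. Their measure is at least
$$\{cbl^2j^{-2}(\log n)^{-5}\}^j\ge\exp[-\{\tfrac23+o(1)\}j\log n],$$
because $bl^2/j^2\ge c\epsilon^2$. By (7), $-\log m_J\le Ck\log n$ in general, and in case (b)
$$-\log m_J\le e^{O(\xi)+o(1)}\,(\tfrac13+\tfrac23)\,k_*\log n . \tag{13}$$

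In the other direction, for $\vartheta\ge1$, Jensen's inequality and (5) give
$$\langle-\ell_I+K\log\vartheta\rangle\le\log\int\vartheta^K\,\mathrm d\mu_J-\log m_J\le C\vartheta^{1/2}-\log m_J . \tag{14}$$
Taking $\vartheta=e$ and using (7) shows that $\langle Q\rangle+\langle K\rangle\le Ck\log n$. With (11), this proves (a).

For (b), take $\vartheta=n^{2/3}$, so that $\vartheta^{1/2}=o(k\log n)$. Put
$$z_1=3\langle Q\rangle/(2k_*\log n),\qquad z_2=\langle K+1\rangle/k_* .$$
From (7), (13) and (14), and from (12) with Jensen's inequality,
$$\tfrac13z_1+\tfrac23z_2\le e^{O(\xi)+o(1)},\qquad z_1\ge e^{O(\xi)+o(1)}z_2^{-2}.$$
Since $\frac13z^{-2}+\frac23z-1=(z-1)^2(2z+1)/(3z^2)$, both $z_1$ and $z_2$ equal $1+O(\xi^{1/2})+o(1)$. Then (14) gives the lower bound matching (13), and (11) gives $D_J$. To finish, note that $k_*=e^{O(\xi)}\Psi_J/\epsilon$ and $\Psi_J'=e^{O(\xi)}\,2\Psi_J/(3b_J)$. ∎

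## 5. Posterior Limit

We first remove extreme values of $a$.

**Lemma 4.** *There is a finite $\bar a$ such that, for every $d>0$, the posterior probability of $\{a_*-d<a\le\bar a\}$ tends to one.*

**Proof.** Apply Theorem 2 and Lemma 3(a) to the single block $(0,\tau)$, for $a$ in a compact interval above $\max(a_*,0)$. This gives $\int m(a)\pi(a)\,\mathrm da\ge e^{-C_1n\epsilon^2}$ on $\Omega_n$. By Markov's inequality, sets with prior probability at most $e^{-(C_1+1)n\epsilon^2}$ have posterior probability tending to zero. We call a set with vanishing posterior probability negligible.

Let $H$ be the Hellinger distance between the laws of one observation under $x$ and $x_0$. We use a consequence of Theorem 7.1 of Ghosal, Ghosh and van der Vaart (2000). Suppose $n\varepsilon^2\to\infty$ and a set of laws is covered by $e^{Cn\varepsilon^2}$ Hellinger balls of radius $\varepsilon$. Then for every $C'$ there are $C''$ and tests with level tending to zero, whose type II error is at most $e^{-C'n\varepsilon^2}$ on the part of the set where $H>C''\varepsilon$. If $\varepsilon\ge\epsilon$, that part is therefore negligible.

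The total variation distance between two of our laws is at most the $L_1$ distance between their hazards. Discretising $a$ and the jump times and sizes shows that
$$\mathcal S(j)=\{a\le n,\ L(\tau)\le n,\ K\le j\}$$
is covered by $n^{C(j+1)}$ balls of radius $\epsilon$.

Next we relate $H$ to $a$. The at-risk probability $y_x$ under $x$ satisfies $\sup|y_x-y|\le CH$, and $\|(xy_x)^{1/2}-(x_0y)^{1/2}\|_2\le CH$. Hence $\|x^{1/2}-x_0^{1/2}\|_2\le CH$ when $H$ is small.

If $a\ge2\max|\rho|$, then $h$ decreases at rate at least $a/2$ between jumps. The steps of length at least $\tau/\{2(K+1)\}$ cover half of $[0,\tau]$, and $|h|\ge a\tau/\{16(K+1)\}$ on half of each of them. Thus
$$H\ge c\min\{1,a/(K+1)\}\qquad\text{if }a\ge2\max|\rho| . \tag{15}$$

By (B), each of $a$, $K$ and $L(\tau)$ has an exponential moment under the prior. So the complement of $\mathcal S(C_2n\epsilon^2)$ is negligible for large $C_2$. Testing gives $H\le C\epsilon(\log n)^{1/2}$, and then (15) gives $a\le C(\log n)^{3/2}$, outside a negligible set.

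For such $a$, the Poisson tail bound gives $\{K>C_3/\epsilon\}$ prior probability at most $\exp(-C_3n\epsilon^2/4)$. We may therefore restrict to $\mathcal S(C_3/\epsilon)$ for large $C_3$. Testing again gives $H\le C\epsilon$, and (15) gives $a\le\bar a$.

Finally, there is an interval on which $\rho\ge a_*-d/2$. If $a\le a_*-d$, then $h$ increases there at rate at least $d/2$, so $H$ is bounded away from zero. Such values of $a$ are negligible. ∎

**Theorem 5.** *Assume* (A) *and* (B), *and let $a_\circ=\max(a_*,0)$. Uniformly on compact subsets of $(a_\circ,\infty)$,*
$$\frac{\log m(a)}{n^{1/3}(\log n)^{2/3}}\to-\Psi(a)$$
*in probability. The posterior distribution of $a$ converges to the point mass at $a_\circ$.*

**Proof.** Partition $(0,\tau)$ into fixed blocks with $b=1$. They are regular on the given compact set, and $\xi\to0$ uniformly as the mesh tends to zero. The first claim follows from Theorem 2 and Lemma 3(b).

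Since $\Psi$ is strictly increasing, for any $d>0$ the posterior probability of $[a_\circ+2d,\bar a]$ is negligible compared with that of $[a_\circ+d/2,a_\circ+d]$. Lemma 4 deals with the remaining values. ∎

## 6. Exact Rates

We now describe the maximum of $\rho$ more closely.

**(C)** We have $a_*>0$, and $\rho$ attains its maximum only at $t_*\in[0,\tau]$. For some $\kappa>0$ and $0<r<3$, $a_*-\rho(t)\sim\kappa|t-t_*|^r$ as $t\to t_*$.

Let $G(z)=z|z|^r/(r+1)-z$. Let $\omega>0$ be the squared $L_2$ distance from $G$ to the nondecreasing functions, taken on the real line if $0<t_*<\tau$ and on $(0,\infty)$ otherwise. Define
$$D=\frac13\int_0^\tau f^{1/3}(a_*-\rho)^{-1/3}\,\mathrm dt,\qquad\Gamma=\tfrac12f(t_*)\,\omega\,\kappa^{-3/r},\qquad\delta_n=\epsilon^{2r/(r+3)} .$$
The integral is finite because $r<3$.

Write $d=a_*-a$ and $\bar d=\max(|d|,\delta_n)$. For small $w$, consider the *central block*
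$$J(w)=\{t\in(0,\tau):|t-t_*|<w\},\qquad b=w^r,$$
subject to $w\ge A\bar d^{1/r}$, where $A\ge1$ is a large fixed constant. Then $k$ is of order $w^{1+2r/3}/\epsilon$, which tends to infinity.

By (C), $a_*-\rho$ lies between two positive multiples of $|t-t_*|^r$ on all of $[0,\tau]$. For large $A$ we thus have $a-\rho\ge c|t-t_*|^r$ when $|t-t_*|\ge w/2$, and $a-\rho\ge-(w/A)^r$ everywhere. It follows that, over the closure of $J(w)$, $U_a$ is largest at $t_*+w$ if $t_*<\tau$, and smallest at $t_*-w$ if $t_*>0$. On the core it stays at least $cw^r\eta$ away from these values.

We take $V=U_a\{J(w)\}$, extended by $n^{-3}$ downwards if $t_*=0$ and upwards if $t_*=\tau$. This is a level set, it fits in order between those of regular blocks on either side, and (7) applies.

**Lemma 6.** *Assume* (C). *For every $\varsigma\in(0,1)$ there are $w_1>0$ and $C_\varsigma$ such that, for $A\bar d^{1/r}\le w\le w_1$,*
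$$\big|\log m_{J(w)}(a)+n\Gamma d_+^{2+3/r}\big|\le\varsigma\,nd_+^{2+3/r}+C_\varsigma\,n\epsilon^2w^{1+2r/3}.$$

**Proof.** Let $g$ be the nondecreasing function closest to $\log U_a$ in $L_2(I)$, and let $\Delta$ be their distance. Every path has $Q\ge n\Delta^2\min_If$, and $\mu_J$ has bounded total mass. By (7),
$$\log m_J\le-\tfrac12e^{O(w)+o(1)}n\Delta^2\min_If+Ck\log n .$$

The function $g$ is continuous, and is locally constant wherever it differs from $\log U_a$. So it is $Cb$-Lipschitz, with values in $[\log v^-,\log v^+]$. Cut $I$ into $j=\lceil k\rceil$ equal cells, and put a jump anywhere in the first half of every cell but the first. Let the $i$th level be the value of $e^g$ at the midpoint of the $i$th cell, plus $\zeta_i$, where $0<\zeta_1<\cdots<\zeta_j<n^{-3}$.

These paths have measure at least $e^{-Ck\log n}$. They satisfy $|\log u-g|\le Cbl/k$, and hence $n\int_I(\log u-g)^2\,\mathrm dt\le Ck\log n$. By (7), for any $\varsigma'\in(0,1)$,
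$$\log m_J\ge-\tfrac12(1+\varsigma')e^{O(w)+o(1)}n\Delta^2\max_If-(C/\varsigma')k\log n .$$
Here $k\log n\le2n\epsilon^2w^{1+2r/3}$, and $f$ is continuous at $t_*$, so it remains to find $\Delta^2$.

Replacing $I$ by $J(w)$ changes $\Delta^2$ by $O(\eta)$. If $d\le0$ then $\Delta=0$. If $d>0$, put $s=(d/\kappa)^{1/r}$ and
$$G_d(z)=\{\log U_a(t_*+sz)-\log U_a(t_*)\}/(ds).$$
By (C), $G_d\to G$ locally uniformly as $d\to0$, and $G_d'(z)\ge c|z|^r-1$. Suppose $t_*$ is interior. There is then a $z_0$, free of $d$, such that $G_d$ is increasing for $|z|\ge z_0$ and attains its extremes over $[-z_0,z_0]$ at the end points. Its nondecreasing projection therefore agrees with it outside $[-z_0,z_0]$. For large $A$ we have $sz_0\le w$. The distance to a set is continuous in $L_2[-z_0,z_0]$, so
$$\Delta^2=d^2s^3\{\omega+o(1)\}+O(\eta)\qquad\text{as }d\to0 .$$
At an end point the same argument applies on a half-line, and the two half-lines give the same $\omega$ because $G$ is odd. Since $d\le(w_1/A)^r$, taking $w_1$ and $\varsigma'$ small gives the result. ∎

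We can now locate the posterior.

**Theorem 7.** *Assume* (A), (B) *and* (C), *and let*
$$c_*=\Big\{\frac{rD}{(2r+3)\Gamma}\Big\}^{r/(r+3)} .$$
*Then, for every $\varepsilon>0$,*
$$\Pi\Big\{\Big|\Big(\frac n{\log n}\Big)^{2r/(3r+9)}(a_*-a)-c_*\Big|>\varepsilon\ \Big|\ \mathrm{data}\Big\}\to0 .$$

**Proof.** We show that for each $\varsigma>0$ there is a $d_0>0$ such that, with probability tending to one, for all $|d|\le d_0$,
$$\Big|\log\frac{m(a)}{m(a_*)}-n\epsilon^2Dd+n\Gamma d_+^{2+3/r}\Big|\le C\varsigma\big(n\epsilon^2\bar d+nd_+^{2+3/r}\big), \tag{16}$$
where $C$ does not depend on $\varsigma$.

Choose $w_0\le w_1$ so small that $w_0^{1-r/3}\le\varsigma$. We use three kinds of block:

* fixed blocks, with $b=1$ and small mesh, which partition the complement of $J(w_0)$;
* the central blocks $J(w')$, for $w'=2^{-i}w_0\ge\delta_n^{1/r}$ and $i=0,1,\ldots$;
* for the same $w'$, the one or two intervals forming $J(w')\setminus J(w'/2)$, with scale $(w')^r$, which we call dyadic blocks.

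There are $O(\log n)$ in all, so Lemma 1 applies.

Let $d_0<\min\{a_*/2,(w_0/A)^r\}$. Given $|d|\le d_0$, let $w$ be the smallest $2^{-i}w_0$ which is at least $A\bar d^{1/r}$. Partition $(0,\tau)$ into $J(w)$, the dyadic blocks outside it, and the fixed blocks. All but $J(w)$ are regular at every $a'$ between $a$ and $a_*$. For the dyadic blocks, the regularity constant is free of $w_0$. Applying Theorem 2 with this one partition at both $a$ and $a_*$,
$$\log\frac{m(a)}{m(a_*)}=\log\frac{m_{J(w)}(a)}{m_{J(w)}(a_*)}-\sum_{J\ne J(w)}\int_a^{a_*}\frac{\mathrm d}{\mathrm da'}\log m_J(a')\,\mathrm da'+O\{(\log n)^3\}. \tag{17}$$

Near $a_*$ the function $\partial_a\log\gamma_a$ is bounded. By (10) and Lemma 3(a), the derivative for a dyadic block with index $w'$ is at most
$$Cb^{-1}k\log n\le Cn\epsilon^2(w')^{1-r/3}$$
in absolute value. Since $r<3$, these bounds sum to at most $C\varsigma n\epsilon^2$.

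For the fixed blocks, Lemma 3(b) shows that the first term of (10) is $O(1/\epsilon)=o(n\epsilon^2)$. The part of the integral $D$ over $J(w_0)$ is at most $C\varsigma$. If the mesh and $d_0$ are small enough, the derivatives for the fixed blocks therefore sum to $-n\epsilon^2\{D+O(\varsigma)\}$.

By Lemma 6, the first term of (17) is $-n\Gamma d_+^{2+3/r}$, with an error of at most
$$\varsigma nd_+^{2+3/r}+2C_\varsigma n\epsilon^2w^{1+2r/3}.$$
Now $w^{1+2r/3}\le C\bar d\cdot\bar d^{\,1/r-1/3}$ and $1/r>1/3$. The last term is thus at most $\varsigma n\epsilon^2\bar d$ once $d_0$ is small and $n$ is large. Finally,
$$n\epsilon^2\delta_n=\epsilon^{-(3-r)/(r+3)}\log n \tag{18}$$
grows like a power of $n$, which absorbs the remainder in (17). This proves (16).

Put $d=z\delta_n$. Since $\delta_n^{1+3/r}=\epsilon^2$, (16) becomes
$$\frac1{n\epsilon^2\delta_n}\log\frac{m(a)}{m(a_*)}=\Phi(z)+O\{\varsigma(1+|z|+z_+^{2+3/r})\},\qquad\Phi(z)=Dz-\Gamma z_+^{2+3/r}.$$
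The function $\Phi$ has its unique maximum at $c_*$, and $\Phi(z)\le-c(|z|+z_+^{2+3/r})$ for large $|z|$. Given $\varepsilon$, we can therefore choose $\varsigma$ and $\varepsilon'>0$ such that
$$\sup\{m(a):|z-c_*|>\varepsilon,\ |d|\le d_0\}\le e^{-cn\epsilon^2\delta_n}\inf\{m(a):|z-c_*|<\varepsilon'\}.$$
The set on the right has prior probability at least $c\delta_n$. By (18), the set on the left has vanishing posterior probability. By Theorem 5, so does $\{|d|>d_0\}$. ∎

**Corollary 8.** *Assume* (A), (B) *and* (C). *The posterior probability of the identified set $[a_*,\infty)$ tends to zero. With probability tending to one, an interval between two posterior quantiles of fixed levels in $(0,1)$ contains no $a_0$ for which $x_0(t)e^{a_0t}$ is nondecreasing on $[0,\tau]$.*

**Proof.** Take $\varepsilon<c_*$ in Theorem 7. ∎

For an increasing hazard the limit is zero, and the way in which the jump intensity depends on $a$ starts to matter. Under the constant hazard specification a small $a$ also makes jumps rare, and convergence is very slow.

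**Theorem 9.** *Assume* (A), *with $x_0'>0$ on $[0,\tau]$. Under the constant hazard specification, with a gamma prior for $a$, the posterior distribution of $a\log n$ converges to the point mass at*
$$z_*=\frac{\Psi(0)}{\Psi'(0)}=\frac{3\int_0^\tau f^{1/3}|\rho|^{2/3}\,\mathrm dt}{2\int_0^\tau f^{1/3}|\rho|^{-1/3}\,\mathrm dt}.$$

**Proof.** By Theorem 5 we may restrict to $a\le d_0$, for any $d_0>0$. Take a fixed partition with $b=1$, which is regular for all such $a$, and put $S(a)=\sum_J\log m_J(a)$ and $a_n=(\log n)^{-2}$. Here $\partial_a\log\gamma_a(\theta)=1/a-\theta$. Given $\varsigma$, if the mesh and $d_0$ are small, (10) and Lemma 3(b) give
$$\epsilon S'(a)=\{1+O(\varsigma)\}\Psi(0)/a-\{1+O(\varsigma)\}\Psi'(0)\log n,\qquad a_n\le a\le d_0 .$$
Fix $\varepsilon\in(0,z_*)$ and take $\varsigma$ small. As a function of $z=a\log n$, $S$ then increases at rate at least $c/\epsilon$ for $z\le z_*-\varepsilon/2$, and decreases at that rate for $z\ge z_*+\varepsilon/2$.

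For $a<a_n$ we have $\gamma_a\le\gamma_{a_n}$. Replace the weight by $\gamma_{a_n}$ and hold it fixed. Lemma 3(a) gives
$$S(a)\le S(a_n)+Ca_nn\epsilon^2=S(a_n)+o(1/\epsilon).$$
The upper bound of Theorem 2 is available for these $a$, and both bounds are available on $[a_n,d_0]$. So, on each side of $z_*$, the values of $m(a)$ with $|z-z_*|>\varepsilon$ are at most $e^{-c/\epsilon}$ times those with $\varepsilon/2\le|z-z_*|\le2\varepsilon/3$. The latter ranges have prior probability at least $(\log n)^{-C}$, and the result follows. ∎

## 7. Examples

**Example 1.** Suppose $a_*>0$ is attained only at an interior point $t_*$, with $\rho''(t_*)<0$. Then $r=2$ and $\kappa=|\rho''(t_*)|/2$. The nondecreasing projection of $G(z)=z^3/3-z$ is zero on $[-\sqrt3,\sqrt3]$ and equals $G$ elsewhere, so $\omega=16\sqrt3/35$. To first order the posterior concentrates at
$$a_*-\Big\{\frac{5D\kappa^{3/2}}{4\sqrt3\,f(t_*)}\Big\}^{2/5}\Big(\frac{\log n}n\Big)^{4/15}.$$

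**Example 2.** Suppose $a_*>0$ is attained only at an end point $t_*$, with $\kappa=|\rho'(t_*)|>0$. Then $r=1$. The projection of $z^2/2-z$ on $(0,\infty)$ equals $-3/8$ on $(0,3/2]$ and agrees with the function afterwards, so $\omega=9/320$. The posterior concentrates at
$$a_*-\Big\{\frac{128D\kappa^3}{9f(t_*)}\Big\}^{1/4}\Big(\frac{\log n}n\Big)^{1/6}.$$
Take the Pareto hazard $x_0(t)=1/(1+t)$, with no censoring before $\tau=1$. Then $a_*=\kappa=f(0)=1$ and
$$D=\frac13\int_0^1\{t(1+t)\}^{-1/3}\,\mathrm dt\approx0.45,$$
so $c_*\approx1.59$. The leading term of the bias is still about $0.25$ at $n=10^6$. This is a value of the asymptotic formula, and we have no finite sample bound on the remainder.

**Example 3.** For a Gompertz hazard $x_0(t)=x_0(0)e^{\phi t}$ with $\phi>0$, the prior of Theorem 9 gives $a\log n\to3\phi/2$. The limit does not depend on the censoring distribution or on $p$ and $q$.

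## 8. Discussion

A priori, $a$ describes the correlation of the hazard process over the whole time axis. A posteriori, for a smooth hazard which decreases somewhere, it estimates the single steepest proportional decline. The factor $e^{-a}$ should not be read as an estimate of serial dependence in the hazard. Under (C), the first-order bias does not involve $p$, $q$, $\alpha$, $\beta$ or $\pi$, so no fixed choice of these within (B) removes it.

Because the bias is deterministic to first order, it can be removed when $r$ is known. Let $\hat a$ and $\hat a_{1/2}$ be the posterior medians from the whole sample and from half of it. By Theorem 7,
$$\hat a+\frac{\hat a-\hat a_{1/2}}{2^{2r/(3r+9)}-1}=a_*+o_P(\delta_n).$$

Theorem 5 covers all hazards satisfying (A), but we have not found the rate when $a_*=0$, when $r\ge3$, or when $\rho$ is constant near a positive maximum. For $r\ge3$ the integral $D$ diverges. We have also not treated unbounded follow-up, or driving processes with infinitely many jumps, for which the count (5) is not available.
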